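# The Value of the Horse Race in Algorithm Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who faces a learning algorithm can choose a strategy that the algorithm has too little data to learn. We determine what this is worth against the best algorithm. The designer knows only that the sender's payoff belongs to a given bounded family, and faces no computational constraint. States and receiver actions are finite, states are IID and revealed after each period, and priors are bounded away from zero. The sender has an arbitrary action set, mixes with finite support, and can attach a recommendation to his action. For every payoff family, we give two exact formulas for his limiting gain over the rational benchmark. The first uses a game in which the receiver knows the sender's strategy but the sender picks his payoff function in hindsight. The second is combinatorial. Each has a version for a sender who commits to one strategy and a version for a sender who can change it. We compute the gain for unrestricted payoffs and for payoffs with increasing differences, under further assumptions on the receiver's problem.

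## 1. Introduction

How much can a strategic player gain from the fact that his counterpart is an algorithm, if that algorithm is designed as well as it can be? Rubinstein (1993) showed that a monopolist can profit from buyers who use threshold rules. Cho and Libgober (2021) observed that this starts a *horse race*: however many thresholds the buyers are given, the seller can use a strategy that calls for one more. They proposed boosting as the way out. Against any fixed strategy with finite support and strict best replies, their algorithm eventually finds the rational reply.

That argument lets the algorithm move last. The Sender's strategy is fixed, and the horizon then tends to infinity. At a finite horizon, the Sender can choose a strategy that takes longer to learn than the game lasts. The race then resumes, with data in place of thresholds.

We solve this race under the assumptions listed in the abstract. The designer knows that the Sender's payoff lies in some family, but not which member it is. For each horizon, consider the least amount by which an algorithm can limit the Sender's gain over the rational benchmark while allowing him to attain that benchmark. We call the limit of this amount the Sender's *rent*.

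Theorem 1 identifies the rent for every payoff family. Consider a game with no learning, in which the Receiver is told the Sender's strategy but the Sender chooses his payoff function after seeing a sample of play. The rent is the large-sample value of this game, or zero if that value is negative. Thus ignorance of the Sender's strategy costs exactly as much as letting him choose his preferences in hindsight. The theorem includes finite-horizon bounds in both directions, whose error terms depend on neither the action set nor the payoff family.

Theorem 2 gives a combinatorial formula for the same number. It describes the form that optimal exploitation takes.

The formulas can be evaluated. Suppose that the Receiver's payoff does not depend on the Sender's action. If the Sender has infinitely many actions and nothing is known about his payoff, the rent at each prior is the value of a finite linear program. With two states, the familiar assumption of increasing differences removes either all of this rent or none of it. It removes all of it if the Sender commits to one strategy over a one-dimensional action. It removes none if the action has two dimensions, or if the strategy can change over time. We also exhibit two families with zero rent whose union has the largest possible rent.

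Earlier work on non-manipulable learning treats learners with finite-dimensional strategy spaces and shows that the rent is zero there (Section 7.1). We allow arbitrary action sets, where the rent can be positive, and we find its value. Our algorithms come from minimax arguments, and we do not claim that they are computationally efficient.

## 2. Environment

### 2.1. Stage Games

#### 2.1.1. Actions and Parameters

The set of states $\Theta$ and the set of Receiver actions $A$ are finite, and $m=|\Theta|\ge2$. The Sender's action set $\mathcal P$ is an arbitrary nonempty set. The Receiver's payoff $v(\theta,p,a)$ is known to the designer.

The Sender's payoff $u$ belongs to a nonempty family $\mathcal U$ of functions $\Theta\times\mathcal P\times A\to[0,1]$. The prior $\pi$ belongs to a nonempty closed set $\Pi\subset\Delta(\Theta)$, with $\pi(\theta)\ge\kappa>0$ for all $\pi\in\Pi$ and all $\theta$. The Sender knows $(u,\pi)$, while the designer knows only $(\mathcal U,\Pi)$.

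After observing $\theta$, the Sender sends a *message* $x=(p,b)$, consisting of an action $p$ and a payoff-irrelevant recommendation $b\in A$. A stage strategy $\sigma$ assigns to each state a distribution over messages. These distributions have finite support, with no bound on its size.

For $z=(\theta,x)$ and $\alpha\in\Delta(A)$, write $u(z,\alpha)=\sum_a\alpha(a)u(\theta,p,a)$. We write $\mathrm{TV}$ for total variation distance and $[y]_+$ for $\max\{y,0\}$. The letter $C$ denotes constants that depend only on $m$, $|A|$ and $\kappa$.

#### 2.1.2. Payoffs and the Rational Benchmark

An *outcome* is a finitely supported distribution over pairs $(\theta,x)$. The outcome induced by $\pi$ and $\sigma$ is denoted $\pi\otimes\sigma$. An outcome is *obedient* if, at each message $x=(p,b)$ in its support, $b$ is a best reply to $p$ under the posterior $\mu_x$.

For $\mu\in\Delta(\Theta)$, let $V_u(\mu)$ be the supremum of $\mathbb E\,u(\theta,p,b)$ over obedient outcomes with state marginal $\mu$. This is the Sender's commitment value against a rational Receiver, as in Kamenica and Gentzkow (2011). By Carathéodory's theorem, outcomes with at most $m+1$ messages suffice.

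**Lemma 1.** *For each $u\in\mathcal U$ and $\pi\in\Pi$ there is $\lambda\in[0,1/\kappa]^\Theta$ with $\pi\cdot\lambda=V_u(\pi)$ such that, for all $\mu\in\Delta(\Theta)$:*

*(a) $V_u(\mu)\le\mu\cdot\lambda\le V_u(\pi)+\mathrm{TV}(\mu,\pi)/\kappa$;*

*(b) $\sum_\theta\mu(\theta)u(\theta,p,b)\le\mu\cdot\lambda$ whenever $b$ is a best reply to $p$ under $\mu$.*

*Proof.* Mixtures of obedient outcomes are obedient, so $V_u$ is concave, with values in $[0,1]$. Let $\mu\mapsto\mu\cdot\lambda$ support it at the interior point $\pi$. Evaluating at degenerate beliefs gives $\lambda\ge0$, and $\pi\cdot\lambda\le1$ then gives $\lambda\le1/\kappa$. This proves (a). Part (b) follows by applying (a) to an outcome with one message. □

#### 2.1.3. Running Example: The Guessing Game

Let $\Theta=A=\{0,1\}$, let the prior be uniform, and let $v=\mathbf 1[a=\theta]$. Each action $p$ suits one state $f(p)$, and the Sender's payoff is

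$$u_f(\theta,p,a)=\mathbf 1[\theta=f(p)]\,\frac{1+\mathbf 1[a\ne\theta]}{2}.$$

Like Rubinstein's monopolist, the Sender profits from the Receiver's mistakes. Against a rational Receiver he earns at most $1/2$, because he can induce mistakes only by using unsuitable actions.

Now let $f$ be a random labeling of many actions, unknown to the designer. In each state, let the Sender choose uniformly among the suitable actions. A rational Receiver would infer the state. An algorithm with few observations errs about half the time, and the Sender earns about $3/4$.

### 2.2. Algorithm Game

The stage game is played for $T$ periods, with states drawn IID from $\pi$. The pair $z_t=(\theta_t,x_t)$ becomes public after period $t$, and $h_t=(z_1,\dots,z_t)$. An *algorithm* $\tau$ chooses a mixed action $\tau(h_{t-1},x_t)\in\Delta(A)$.

We consider two classes of Sender strategies:

- A *committed* Sender ($s=\mathrm{com}$) uses the same stage strategy in every period. This is the case studied by Cho and Libgober.
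- An *adaptive* Sender ($s=\mathrm{ad}$) chooses his stage strategy in period $t$ as a function of $h_{t-1}$. Observing the Receiver's past actions would not help him, since he can simulate them.

The Sender's *gain* is

$$\frac1T\sum_{t=1}^T\mathbb E\,u\big(z_t,\tau(h_{t-1},x_t)\big)-V_u(\pi).$$

## 3. Algorithm Desiderata

**Definition 1.** *Let $\varepsilon\ge0$. An algorithm is $\varepsilon$-rational against class $s$ at horizon $T$ if the following hold for all $u\in\mathcal U$ and $\pi\in\Pi$.*

*(i) Against any committed strategy whose outcome is obedient and has at most $m+1$ messages, it follows all $T$ recommendations with probability at least $1-1/T$.*

*(ii) No strategy in class $s$ has a gain above $\varepsilon$.*

*Let $\varepsilon_T^s$ be the infimum of the $\varepsilon$ for which such an algorithm exists.*

These conditions make rational play an approximate equilibrium of the algorithm game. Take a strategy as in (i) whose outcome is worth at least $V_u(\pi)-\delta$ to the Sender. With probability at least $1-1/T$, the algorithm best replies to it in every period. No deviation raises the Sender's payoff by more than $\varepsilon+\delta+1/T$.

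## 4. Statements of the Main Results

In the *hindsight game* of length $d$, the Receiver is told $\pi$ and the Sender's strategy $\sigma$, and chooses a rule $r$. Then $d$ periods are played. Finally, the Sender chooses $u\in\mathcal U$ and collects his realized gain. The value of this game is

$$H_d^s=\sup_{\pi\in\Pi,\ \sigma\in s}\ \min_r\ \mathbb E\sup_{u\in\mathcal U}\left[\frac1d\sum_{t=1}^du(z_t,r_t)-V_u(\pi)\right].$$

For $s=\mathrm{com}$, the rule has the form $r_t=r(x_t)\in\Delta(A)$. For $s=\mathrm{ad}$, it has the form $r_t=r(h_{t-1},x_t)$. Define

$$\rho^s=\big[\inf\nolimits_d H_d^s\big]_+.$$

**Theorem 1.** *In the environment of Section 2, for $s\in\{\mathrm{com},\mathrm{ad}\}$,*

$$\lim_{T\to\infty}\varepsilon_T^s=\rho^s,\qquad\text{and}\qquad\varepsilon_T^s\ge\rho^s\ \text{ for every }T.$$

*More precisely, for all $T,d,n\ge1$,*

$$\varepsilon_T^s\le[H_d^s]_++C\sqrt{\frac{d+\log T}{T}},\tag{1}$$

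$$\varepsilon_T^{\mathrm{com}}\ge H_n^{\mathrm{com}}-C\sqrt{T/n},\qquad\varepsilon_T^{\mathrm{ad}}\ge H_{nT}^{\mathrm{ad}}-C\sqrt{T/n}.\tag{2}$$

*The right sides of (2) bound the worst-case gain against every algorithm, even one that is told $\pi$ and violates (i). The first bound uses only strategies with at most $n$ messages. The second uses only strategies that depend on the date and not on the history.*

So $\rho^s$ is the rent. Ignorance of the prior contributes nothing to it, and an adaptive Sender needs only a calendar of strategies fixed in advance. To earn within $\delta$ of the rent, a committed Sender needs only order $T/\delta^2$ messages.

The second formula involves no sampling. Fix $\pi\in\Pi$, and let $\mathcal G_\pi$ be the convex hull of the functions $u-V_u(\pi)$ with $u\in\mathcal U$. Its elements take values in $[-1,1]$ and represent lotteries over the Sender's preferences.

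A *promise* is a triple $e=(\theta,p,c)$ with $c\in[-1,1]^A$. A function $g\in\mathcal G_\pi$ *keeps* $e$ if $g(\theta,p,a)\ge c(a)$ for all $a$. A *$\gamma$-scheme* is a finitely supported lottery over promises, with state marginal $\pi$, such that

$$\mathbb E\,[c\cdot r(p)]\ge\gamma\quad\text{for every } r:\mathcal P\to\Delta(A).$$

In words, a scheme promises a gain of $\gamma$ however the Receiver replies.

**Definition 2.** *A $\gamma$-array of length $d$ consists of a prior $\pi\in\Pi$ and $\gamma$-schemes $\Lambda_1,\dots,\Lambda_d$ with the following property: for every choice of $e_i\in\operatorname{supp}\Lambda_i$, a single $g\in\mathcal G_\pi$ keeps all of $e_1,\dots,e_d$. A $\gamma$-tree of length $d$ is defined in the same way, except that $\Lambda_i$ may depend on $e_1,\dots,e_{i-1}$.*

**Theorem 2.** *In the environment of Section 2, with the convention $\sup\emptyset=0$,*

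$$\rho^{\mathrm{com}}=\sup\{\gamma>0:\ \text{there are }\gamma\text{-arrays of every length}\},$$

$$\rho^{\mathrm{ad}}=\sup\{\gamma>0:\ \text{there are }\gamma\text{-trees of every length}\}.$$

In the running example, take distinct actions $p_1,\dots,p_d$. Let $\Lambda_i$ draw a uniform state $\theta$ and promise $c(a)=\frac12\mathbf 1[a\ne\theta]$ at $p_i$. If $\mathcal U$ contains every $u_f$, these schemes form a $\frac14$-array. Theorem 2 says that, in any environment, constructions of this kind capture the whole rent.

## 5. Applications

Proofs for this section are in Appendix D.

### 5.1. Knowing Nothing About the Sender

Suppose that $v$ does not depend on $p$. Let $B_a$ be the polytope of beliefs at which $a$ is optimal. For $\lambda\in\mathbb R_+^\Theta$, define

$$w_\lambda(\theta,a)=\max\{y\in[0,1]:\ \mu(\theta)\,y\le\mu\cdot\lambda\ \text{ for all }\mu\in B_a\},$$

$$\bar\rho=\sup_{\pi\in\Pi}\ \sup_{\lambda\ge0}\ \Big[\min_a\sum_\theta\pi(\theta)w_\lambda(\theta,a)-\pi\cdot\lambda\Big].$$

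The constraints need only be imposed at the vertices of $B_a$. For each prior, the inner problem is therefore a finite linear program.

**Proposition 1.** *Suppose that $v$ does not depend on $p$. Then $\rho^{\mathrm{com}}\le\rho^{\mathrm{ad}}\le\bar\rho$ for every $\mathcal U$. Both inequalities are equalities if $\mathcal P$ is infinite and $\mathcal U$ contains all payoffs. Moreover, $\bar\rho=0$ if and only if some Receiver action is optimal in every state.*

In the guessing game, $w_\lambda(\theta,\theta)=\min\{1,\lambda(\theta)\}$ and $w_\lambda(\theta,1-\theta)=\min\{1,\lambda(0)+\lambda(1)\}$. The optimum is at $\lambda=(\frac12,\frac12)$, and $\bar\rho=1/4$. The exploitation described in Section 2.1.3 is thus the worst possible.

### 5.2. Single Crossing

Let $\Theta$ be linearly ordered and let $\mathcal P\subset\mathbb R^k$. A payoff has *increasing differences* if $u(\theta',p,a)-u(\theta,p,a)$ is coordinatewise nondecreasing in $p$, for all $\theta'>\theta$ and all $a$.

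**Proposition 2.** *Let $\mathcal U$ consist of all payoffs with increasing differences.*

*(a) If $\mathcal P\subset\mathbb R$, then $\rho^{\mathrm{com}}=0$.*

*(b) Suppose that $m=2$ and $v$ does not depend on $p$. If $\mathcal P=[0,1]$, then $\rho^{\mathrm{ad}}=\bar\rho$. If $\mathcal P=[0,1]^2$, then $\rho^{\mathrm{com}}=\bar\rho$.*

In case (a), rational replies can have any number of thresholds and cannot be learned at a uniform rate. Rational play is nevertheless an approximate equilibrium at all long horizons. Part (b) shows that this conclusion needs both commitment and a one-dimensional action.

### 5.3. Knowing Which Way the Sender Leans

Let $\mathcal U_a$ consist of all payoffs under which $a$ is a worst Receiver action for the Sender at every $(\theta,p)$.

**Proposition 3.** *Each family $\mathcal U_a$ has zero rent against both classes. In the guessing game with $\mathcal P$ infinite, $\mathcal U_0\cup\mathcal U_1$ has rent $\bar\rho=1/4$ against both classes.*

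Zero rent is therefore not preserved by finite unions, whereas finiteness of the VC, Littlestone or fat-shattering dimension is. The convex hull in Theorem 2 accounts for the difference.

## 6. Overview of the Proofs of the Main Results

### 6.1. From Hindsight to Algorithms and Back (Theorem 1)

For the upper bound, the minimax theorem lets us assume that the Receiver has a prior over Senders. Against a committed Sender, she cannot hope to learn his strategy. She can, however, observe states until further observations barely change her beliefs about a typical message. An entropy argument shows that this happens quickly. Any $d$ of the remaining observations then look like independent draws from an outcome that she knows, so she can use the hindsight rule for that outcome.

For the lower bound, the Sender simulates a long hindsight game in private. He treats the simulated play as a codebook: in state $\theta$, he sends the message from a random entry with state $\theta$. The preferences that he would have chosen in hindsight are now fixed before the real game begins. The algorithm sees too little of the codebook for the difference to matter.

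### 6.2. From Hindsight to Arrays and Trees (Theorem 2)

A second use of the minimax theorem replaces the Sender's hindsight choice by a lottery over preferences for each sample. For a committed Sender, the conditional means of this lottery on a few observations are nearly additive pieces of information: what it promises at one observation barely depends on the others. These conditional means form an array.

For an adaptive Sender, we find a time scale on which the promised payoffs are nearly known soon after each period. On that scale, the Receiver can run a version of Littlestone's algorithm.

## 7. Conclusion

### 7.1. Literature

The model and the horse race come from Cho and Libgober (2021), building on Rubinstein (1993). Their result is pointwise in the Sender's strategy and uses a computationally simple algorithm. Ours is uniform in the strategy and leaves computation unrestricted.

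Deng, Schneider and Sivan (2019) show that no-swap-regret learners hold an opponent to his Stackelberg value in finite games. Mansour et al. (2022) and Arunachaleswaran et al. (2025) treat Bayesian and polytope games, and the latter characterize non-manipulability there. Haghtalab, Podimata and Yang (2023) study calibrated agents, Lin and Chen (2024) study principal-agent problems, and Collina et al. (2026) study several learners. In these papers the learner's strategy space is finite-dimensional, and some algorithm is safe against all opponents at once. In our setting there may be no such algorithm. We know of no earlier formula for the unavoidable gain.

Outcome indistinguishability (Dwork et al., 2021; Hu, Peale and Reingold, 2022) asks a forecast to pass a family of two-sided tests. Our requirement is one-sided and concerns actions, which is why the large families $\mathcal U_a$ can be harmless. The adaptive hindsight game is related to the minimax values of Rakhlin, Sridharan and Tewari (2011). Our trees, and the rank argument in Appendix C.3, adapt ideas of Littlestone (1988) and Raman, Subedi and Tewari (2023). Our arrays resemble the generalized Natarajan dimension of Hanneke et al. (2026). Those dimensions concern prediction with a hypothesis class, whereas we must restrain all members of $\mathcal U$ simultaneously.

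Several other tools are borrowed. The entropy argument is the pinning, or correlation rounding, lemma of Montanari (2008) and Raghavendra and Tan (2012). The sequential coupling is Marton's (1996). The test in Appendix B.3 is a review strategy in the manner of Radner (1985).

### 7.2. Discussion of Model Assumptions

**Recommendations.** They make $V_u$ concave and let the Sender resolve the Receiver's indifference. This is why we need no assumption of strict best replies.

**The benchmark.** The proofs of the two theorems use $v$ only through the closed convex set of beliefs at which each message should be obeyed. Any other such sets can be used, provided that every degenerate belief belongs to one of them. The theorems therefore also apply to other standards of behavior for the Receiver.

**Behavior after a deviation.** Our algorithms need not best reply after a deviation. If $v$ takes values in $[0,1]$, the Receiver can be protected by enlarging $\mathcal U$ to all mixtures $\beta u+(1-\beta)(1-v)$ with $\beta\in[0,1]$. Suppose that an algorithm is $\varepsilon$-rational for the enlarged family, and let $\varepsilon'>\varepsilon$. Apply the minimax theorem to $\beta$. For any Sender strategy in the class, some obedient outcome then gives the Sender at least his actual payoff minus $\varepsilon'$, and the Receiver at most her actual payoff plus $\varepsilon'$.

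### 7.3. Final Remarks

The horse race has a value, and that value can be computed without reference to any learning procedure. We have not determined the optimal rate of convergence to it, or which families admit efficient algorithms that attain it.

## A. Preliminaries

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F$ is affine and continuous on $X$ and concave on $Y$, then $\min_X\sup_YF=\sup_Y\min_XF$. Below, $X$ is always a product of simplices. Continuity holds because each Sender strategy reaches finitely many histories.

Let $\hat\pi$ be the empirical distribution of $k$ draws from $\pi\in\Pi$, and let $\bar\pi$ be a point of $\Pi$ nearest to $\hat\pi$ in total variation. Second moments, the inequality $\mathrm{KL}\le\chi^2$, and the triangle inequality give

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\tfrac12\sqrt{m/k},\qquad\mathbb E\,\mathrm{KL}(\hat\pi\|\pi)\le m/k,\qquad\mathbb E\,\mathrm{TV}(\bar\pi,\pi)\le\sqrt{m/k}.\tag{3}$$

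We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The next lemma is standard; see Madiman and Barron (2007) for part (b).

**Lemma 2.** *Let $z_1,\dots,z_n$ be independent. Let $I$ be an independent random set of indices with $\mathbb P(i\in I)\le\beta$ for all $i$.*

*(a) For any function $\phi$ of $z_1,\dots,z_n$, $\ \mathbb E_I\operatorname{Var}\big(\mathbb E[\phi\mid z_I]\big)\le\beta\operatorname{Var}\phi$.*

*(b) If each $f_I$ depends only on $z_I$, then $\operatorname{Var}(\mathbb E_If_I)\le\beta\,\mathbb E_I\operatorname{Var}f_I$.*

*Proof.* Use the orthogonal decomposition $\phi=\sum_B\phi_B$ of Hoeffding (1948). The left side of (a) is $\sum_{B\ne\emptyset}\mathbb P(B\subset I)\|\phi_B\|^2$. In (b), the $B$-component of $\mathbb E_If_I$ is $\mathbb E_I[\mathbf 1\{B\subset I\}f_{I,B}]$. By Cauchy–Schwarz, its squared norm is at most $\beta\,\mathbb E_I\|f_{I,B}\|^2$ when $B\ne\emptyset$. Sum over $B$. □

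## B. Proof of Theorem 1

We first construct an algorithm that addresses only condition (ii).

**Lemma 3.** *For each $s$ and $d$ there is an algorithm with the following property. For all $t$, $u$, $\pi$ and all strategies in class $s$, the Sender's expected total payoff in the first $t$ periods is at most $t\big(V_u(\pi)+[H_d^s]_+\big)+C\sqrt{dt}$.*

### B.1. Proof of Lemma 3 for a Committed Sender

It suffices to find, for each $t$, a period-$t$ rule under which the Sender's expected payoff exceeds $V_u(\pi)$ by at most $H_d^{\mathrm{com}}+C\sqrt{d/t}$. Let $q=\lfloor t/4\rfloor$. We may assume $d\le q$, since otherwise the bound is trivial for $C\ge4$.

By the minimax theorem, it suffices to achieve the bound on average over any given finitely supported distribution $\nu$ of triples $(u,\pi,\sigma)$. Under $\nu$, the joint law of $(u,\pi,z_1,\dots,z_t)$ is invariant under permutations of the $z_i$.

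**Step 1: Choosing how many states to use.** Let $\mathcal F_k$ be generated by all the messages $x_1,\dots,x_t$ and the first $k$ states. Let $\eta_k\in[0,\log m]$ be the conditional entropy of $\theta_{k+1}$ given $\mathcal F_k$. By exchangeability, $\eta_k$ is also the conditional entropy of each $\theta_i$ with $i>k$. Hence $\eta_k$ is nonincreasing. The sum $\sum_{k=q}^{2q-1}(\eta_k-\eta_{k+d})$ telescopes to at most $d\log m$, so we can fix $k\in[q,2q)$ with

$$\eta_k-\eta_{k+d}\le\frac{d\log m}{q}.\tag{4}$$

Put $N=t-k$. Then $k\ge t/8$ and $N\ge t/2$.

**Step 2: The rule.** For $i>k$, let $\mu_i$ be the law of $\theta_i$ given $\mathcal F_k$. Define the outcome

$$\bar D=\frac1N\sum_{i>k}\mu_i\otimes\delta_{x_i}.$$

Let $\bar\pi\in\Pi$ be nearest to the empirical distribution of $\theta_1,\dots,\theta_k$. Let $\bar\sigma(\cdot\mid\theta)=\bar D(\cdot\mid\theta)$, defined arbitrarily at states of probability zero. Let $r$ be an optimal rule against $(\bar\pi,\bar\sigma)$ in the hindsight game of length $d$. All these objects are $\mathcal F_k$-measurable.

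For $i>k$, the action $r(x_i)$ does not use $\theta_i$. Interchanging the indices $i$ and $t$ therefore turns it into a feasible period-$t$ rule, with expected payoff $\mathbb E\,u(z_i,r(x_i))$. Average these $N$ rules.

Draw $J_1,\dots,J_d$ independently and uniformly from $\{k+1,\dots,t\}$. For $y_j=(\theta'_j,x'_j)$, put

$$\Phi(y_1,\dots,y_d)=\sup_{u'\in\mathcal U}\Big[\frac1d\sum_ju'(y_j,r(x'_j))-V_{u'}(\bar\pi)\Big].$$

By Lemma 1(a), the $\nu$-average excess payoff under the averaged rule is at most

$$\mathbb E\,\Phi(z_{J_1},\dots,z_{J_d})+\mathbb E\,\mathrm{TV}(\bar\pi,\pi)/\kappa.$$

The second term is at most $C/\sqrt t$ by (3).

**Step 3: Coupling.** Conditional on $\mathcal F_k$, let $y_1,\dots,y_d$ be IID from $\bar\pi\otimes\bar\sigma$. Then $\mathbb E\,\Phi(y)\le H_d^{\mathrm{com}}$. Changing one argument changes $\Phi$ by at most $1/d$. It therefore suffices to couple the two sequences so that $\mathbb P(z_{J_j}\ne y_j)\le C\sqrt{d/t}$ for each $j$.

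Couple them one term at a time, using a maximal coupling at each step. Let $L_j$ be the law of $z_{J_j}$ given $\mathcal F_k$ and $(J_l,\theta_{J_l})_{l<j}$. Then

$$\mathbb P(z_{J_j}\ne y_j)\le\mathbb E\,\mathrm{TV}(L_j,\bar D)+\mathbb E\,\mathrm{TV}(\bar D,\bar\pi\otimes\bar\sigma).$$

Consider the first term, and let $S=\{J_1,\dots,J_{j-1}\}$. The index $J_j$ falls in $S$ with probability at most $d/N$. For fixed $S$ and $i\notin S$ with $i>k$, the mutual information between $\theta_i$ and $\theta_S$ given $\mathcal F_k$ is $\eta_k-\eta_{k+|S|}$. By (4) and the inequalities of Pinsker and Jensen, the first term is at most $d/N+\sqrt{d\log m/(2q)}$.

The second term is the expected distance between $\bar\pi$ and the state marginal of $\bar D$. That marginal is the conditional expectation, given $\mathcal F_k$, of the empirical distribution of $\theta_{k+1},\dots,\theta_t$. By Jensen's inequality and (3), the term is at most $\frac12\sqrt{m/N}+\sqrt{m/k}$. Both terms are thus at most $C\sqrt{d/t}$. □

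### B.2. Proof of Lemma 3 for an Adaptive Sender

Fix $\bar\pi\in\Pi$ and a finitely supported distribution of pairs $(u,\sigma)$. Under this mixture, each state still has law $\bar\pi$ and is independent of the past. The law of the history is therefore induced by a single adaptive strategy. The optimal hindsight rule for that strategy holds the average gain over $d$ periods to at most $H_d^{\mathrm{ad}}$. By the minimax theorem, some $d$-period algorithm $\tau^{\bar\pi}$ holds every gain at prior $\bar\pi$ to at most $H_d^{\mathrm{ad}}$.

Divide time into blocks of length $d$, and play arbitrarily in the first. In block $j+1$, run $\tau^{\bar\pi}$ afresh, where $\bar\pi\in\Pi$ is nearest to the empirical distribution of the first $jd$ states.

Condition on the earlier blocks. Replacing $\pi$ by $\bar\pi$ changes the Sender's average payoff in the block by at most

$$\mathrm{TV}(\bar\pi^{\otimes d},\pi^{\otimes d})\le\sqrt{d\,\mathrm{KL}(\bar\pi\|\pi)/2}\le\sqrt{2d/\kappa}\ \mathrm{TV}(\bar\pi,\pi).$$

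By (3) and Lemma 1(a), the expected gain per period in block $j+1$ is at most $H_d^{\mathrm{ad}}+C/\sqrt j$. These errors contribute at most $C\sqrt{dt}$ to the total. The first block and an incomplete last block each contribute at most $\min\{d,t\}\le\sqrt{dt}$. □

### B.3. Proof of (1)

For $x=(p,b)$, let $Q_x\subset\mathbb R_+^\Theta$ be the cone generated by the beliefs at which $b$ is a best reply to $p$. Let $N_t(x)$ be the vector counting how often each state has occurred together with $x$ in $h_t$. Put

$$\Delta=\sqrt{\tfrac T2\log\big(2m(m+1)T^2\big)}.$$

The history $h_t$ *passes* if it contains at most $m+1$ distinct messages and each $N_t(x)$ is within $\Delta$ of $Q_x$ in the maximum norm. The algorithm follows recommendations as long as all histories so far have passed. After the first failure, it runs the algorithm of Lemma 3 afresh.

Under a strategy as in (i), $\mathbb E N_t(x)\in Q_x$. Hoeffding's inequality and a union bound show that a failure has probability at most $m(m+1)T\cdot2e^{-2\Delta^2/T}=1/T$. This proves (i).

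For (ii), let $\zeta\le T$ be the length of the first phase. It is a stopping time, and $h_{\zeta-1}$ passes. Take $\lambda$ from Lemma 1. By part (b) of that lemma, and since $|u-\lambda|\le1/\kappa$,

$$\sum_{t\le\zeta}\big[u(\theta_t,p_t,b_t)-\lambda(\theta_t)\big]\le m(m+1)\Delta/\kappa+1.$$

Wald's identity gives $\mathbb E\sum_{t\le\zeta}\lambda(\theta_t)=V_u(\pi)\,\mathbb E\zeta$. Conditional on $h_\zeta$, the Sender's continuation strategy belongs to class $s$. Lemma 3 bounds his remaining expected payoff by $(T-\zeta)V_u(\pi)+T[H_d^s]_++C\sqrt{dT}$. Adding the two phases and dividing by $T$ gives (1). □

### B.4. Proof of (2)

We may assume $T\le n$, since otherwise the bounds are trivial. Fix $\pi\in\Pi$ and any algorithm $\tau$, which may depend on $\pi$.

**Committed Sender.** Let $\varepsilon$ be the supremum of the gains against $\tau$ at prior $\pi$, over $u\in\mathcal U$ and committed strategies with at most $n$ messages.

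Fix a stage strategy $\sigma$ and draw $\omega=(z_1,\dots,z_n)$ IID from $\pi\otimes\sigma$. Let $D_\omega$ be the empirical outcome and $\pi_\omega$ its state marginal. Let $\sigma_\omega(\cdot\mid\theta)=D_\omega(\cdot\mid\theta)$, using the message $x_1$ at states that do not occur. Define

$$r_\omega(x)=\frac1T\sum_{t=1}^T\mathbb E_{h\sim D_\omega^{\otimes(t-1)}}\,\tau(h,x),\qquad r(x)=\mathbb E_\omega\,r_\omega(x).$$

If the $T$ periods were IID from $D_\omega$, the Sender's average payoff would be $\frac1n\sum_iu(z_i,r_\omega(x_i))$. The actual law of play under $\sigma_\omega$ differs from this law by at most $\mathrm{TV}(\pi_\omega^{\otimes T},\pi^{\otimes T})$. Hence, for every $\omega$,

$$\sup_u\Big[\frac1n\sum_iu(z_i,r(x_i))-V_u(\pi)\Big]\le\varepsilon+\mathrm{TV}(\pi_\omega^{\otimes T},\pi^{\otimes T})+\frac1n\sum_i\mathrm{TV}\big(r_\omega(x_i),r(x_i)\big).$$

By Pinsker's inequality and (3), the second term on the right has mean at most $\sqrt{mT/(2n)}$.

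For the third term, note that $r_\omega(x)$ is an average of functions of a random set of entries of $\omega$. Each entry belongs to this set with probability at most $T/n$. Conditional on $z_i$, Lemma 2(b) bounds the variance of each coordinate of $r_\omega(x_i)$ by $T/n$. Also, for fixed $x$, resampling $z_i$ changes $r_\omega(x)$ by at most $T/n$ in total variation. The conditional mean of $r_\omega(x_i)$ is therefore within $T/n$ of $r(x_i)$. So the third term has mean at most $C\sqrt{T/n}$.

The rule $r$ does not depend on $\omega$, so it is feasible in the hindsight game. The hindsight value of $(\pi,\sigma)$ is thus at most $\varepsilon+C\sqrt{T/n}$. Take the supremum over $\pi$ and $\sigma$.

**Adaptive Sender.** Now let $\varepsilon$ be the supremum of the gains against $\tau$ at prior $\pi$, over $u\in\mathcal U$ and strategies that depend only on the date.

Let $\omega$ be the history of $nT$ periods under an adaptive strategy $\sigma$. Split it into $T$ consecutive blocks of length $n$. Let $D_t$ be the empirical outcome of block $t$, with state marginal $\pi_t$. In block $t$ of the hindsight game, let the Receiver answer $x$ with

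$$\mathbb E_{h\sim D_1\otimes\cdots\otimes D_{t-1}}\,\tau(h,x).$$

This rule is feasible, since it uses only earlier blocks. For each $\omega$ and $u$, the Sender's realized average payoff under it equals his expected average payoff against $\tau$ when play has law $D_1\otimes\cdots\otimes D_T$.

Compare this with the real Sender who uses $D_t(\cdot\mid\theta)$ at date $t$, defined arbitrarily at missing states. The supremum over $u$ in the hindsight game is at most

$$\varepsilon+\mathrm{TV}(\pi_1\otimes\cdots\otimes\pi_T,\ \pi^{\otimes T}).$$

By Pinsker's inequality and (3), the last term has mean at most $\sqrt{mT/(2n)}$. Take the supremum over $\pi$ and $\sigma$. □

Finally, letting $n\to\infty$ in (2) and using $\varepsilon_T^s\ge0$ gives $\varepsilon_T^s\ge\rho^s$. By (1), $\limsup_T\varepsilon_T^s\le[H_d^s]_+$ for every $d$. This proves Theorem 1. □

## C. Proof of Theorem 2

The supremum over $u$ in the hindsight game equals $\sup_{g\in\mathcal G_\pi}\frac1d\sum_tg(z_t,r_t)$. Every $g$ keeps the *void* promises, which are those with $c\equiv-1$.

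### C.1. Arrays and Trees Give Lower Bounds

Take a $\gamma$-tree of length $d$. In period $t$, let the Sender draw a promise from the current scheme, conditional on $\theta_t$, and send its action with a fixed recommendation. The resulting law of the history is induced by an adaptive strategy. Conditional on the earlier promises, any rule gives $\mathbb E[c_t\cdot r_t]\ge\gamma$. Some $g\in\mathcal G_\pi$ keeps all the realized promises, so $H_d^{\mathrm{ad}}\ge\gamma$.

Take instead a $\gamma$-array of length $N$. In each period, let the Sender draw $i$ uniformly and use $\Lambda_i$ in the same way. This is a committed strategy. The $d$ indices are distinct with probability at least $1-d^2/(2N)$, and in that case some $g$ keeps all the promises. Hence $H_d^{\mathrm{com}}\ge\gamma-d^2/N$. Let $N\to\infty$.

For the reverse inequalities, fix $\pi$, $\sigma$ and a length $n$. A *selection* assigns some $g^\omega\in\mathcal G_\pi$ to each history $\omega$ of length $n$. The minimax theorem gives

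$$\min_r\ \mathbb E\sup_{g\in\mathcal G_\pi}\frac1n\sum_tg(z_t,r_t)=\sup_{(g^\omega)}\ \min_r\ \mathbb E\,\frac1n\sum_tg^\omega(z_t,r_t).\tag{5}$$

### C.2. Constructing Arrays

Let $0<\gamma<\gamma'<\rho^{\mathrm{com}}$ and fix $d$. Choose $\delta\in(0,1/m)$ with $(2m+4)\delta\le\gamma'-\gamma$.

**Step 1: Conditional means.** For every $n$, equation (5) provides an outcome $D=\pi\otimes\sigma$ and a selection that yields at least $\gamma'$ against every rule. Averaging over permutations, we may assume that $g^\omega$ is symmetric in the entries of $\omega$. Define

$$c_z(a)=\mathbb E[g^\omega(z,a)\mid z_1=z],\qquad\varphi(x)=\min_a\sum_\theta\mu_x(\theta)\,c_{(\theta,x)}(a).$$

Then $\mathbb E_D\,\varphi(x)\ge\gamma'$.

For $y\in(\operatorname{supp}D)^d$, let $g^y=\mathbb E[g^\omega\mid(z_1,\dots,z_d)=y]$. This belongs to $\mathcal G_\pi$ by convexity. Condition on $y_i$, and apply Lemma 2(a) and symmetry to the other $n-1$ entries. For $y\sim D^{\otimes d}$ this gives

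$$\mathbb E\big(g^y(y_i,a)-c_{y_i}(a)\big)^2\le\frac{d-1}{n-1}.$$

Call $y$ *bad* if one of these $d|A|$ differences exceeds $\delta$ in absolute value. The probability that $y$ is bad is at most $\beta_n=d^2|A|/((n-1)\delta^2)$.

**Step 2: Sampling messages.** Draw messages $x_{ij}$, for $i\le d$ and $j\le N$, independently from the message marginal of $D$. By Chebyshev's inequality, we can choose $N$ depending only on $d,\delta,m,\kappa$ such that, with probability at least $1/2$,

$$\frac1N\sum_j\varphi(x_{ij})\ge\gamma'-\delta\quad\text{and}\quad\frac{1-\delta}{N}\sum_j\mu_{x_{ij}}\le\pi\quad\text{for all }i.\tag{6}$$

The second inequality is coordinatewise.

Call a pair $(\theta,x)$ *likely* if $\mu_x(\theta)\ge\delta$. Every message has a likely state. Consider the sequences $y$ in which each $y_i$ is a likely pair with message $x_{i,j(i)}$ for some $j(i)$. For fixed $j(1),\dots,j(d)$, the probability that one of these sequences is bad is at most $\beta_n/\delta^d$. So the probability that any of them is bad is at most $(N/\delta)^d\beta_n$, which is below $1/2$ for large $n$. Fix such an $n$, and fix messages for which (6) holds and no such sequence is bad.

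**Step 3: The schemes.** For each likely pair $z=(\theta,x_{ij})$, let $\Lambda_i$ give weight $(1-\delta)\mu_{x_{ij}}(\theta)/N$ to the promise

$$\big(\theta,\ p_{ij},\ \max\{c_z-\delta,-1\}\big).$$

By (6), we can place the remaining weight on void promises so that the state marginal is $\pi$. This remaining weight is at most $(m+1)\delta$. Against any rule, the expected promise is therefore at least $\gamma'-2\delta-2(m+1)\delta\ge\gamma$. So each $\Lambda_i$ is a $\gamma$-scheme.

Now choose one promise from each scheme. Replace each of the added void promises by a promise that comes from a likely pair in the same scheme. The corresponding sequence $y$ is not bad, so $g^y$ keeps all the chosen promises. This is a $\gamma$-array of length $d$. □

### C.3. Bounding the Rent When Trees Are Short

Let $\gamma>0$, and suppose that all $\gamma$-trees have length at most $M$. We show that $\rho^{\mathrm{ad}}\le\gamma$. Fix $\pi\in\Pi$.

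**Step 1: A rule for each set of preferences.** For nonempty $K\subset\mathcal G_\pi$, let $\operatorname{rk}K\in\{0,\dots,M\}$ be the greatest length of a $\gamma$-tree at prior $\pi$ whose paths are all kept by members of $K$. Put $\operatorname{rk}\emptyset=-1$. Let $K[e]$ be the set of members of $K$ that keep $e$.

For nonempty $K$, let $W=\{e:\operatorname{rk}K[e]=\operatorname{rk}K\}$. This set contains all void promises. No $\gamma$-scheme is supported on $W$, since such a scheme would be the root of a longer tree. By the minimax theorem, some rule $r_K$ satisfies $\mathbb E[c\cdot r_K(p)]\le\gamma$ for every finitely supported lottery on $W$ with state marginal $\pi$. Put

$$\psi_K(\theta)=\sup\{c\cdot r_K(p):(\theta,p,c)\in W\}\in[-1,1].$$

Then $\pi\cdot\psi_K\le\gamma$, and for every promise $e=(\theta,p,c)$,

$$c\cdot r_K(p)>\psi_K(\theta)\quad\Longrightarrow\quad\operatorname{rk}K[e]<\operatorname{rk}K.\tag{7}$$

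For $K=\emptyset$, take any rule and $\psi_K=0$.

**Step 2: Choosing a time scale.** Fix $\delta>0$ and integers $L\ge2$ and $J\ge1$. Let $n=L^J$, and fix an adaptive strategy and a selection. Put $g_l=\mathbb E[g^\omega\mid h_l]\in\mathcal G_\pi$, with $g_l=g^\omega$ for $l>n$.

For fixed $t$, the vectors $Y_{t,l}=g_l(z_t,\cdot)$ with $l\ge t$ form a martingale in $[-1,1]^A$. Its increments are orthogonal, so

$$\sum_{j=0}^{J-1}\mathbb E\big\|Y_{t,\,t+L^{j+1}-1}-Y_{t,\,t+L^j-1}\big\|_2^2\le|A|.$$

Hence there is $k=L^j$, with $j<J$, such that

$$\frac1n\sum_t\mathbb E\big\|Y_{t,\,t+Lk-1}-Y_{t,\,t+k-1}\big\|_2^2\le\frac{|A|}{J}.\tag{8}$$

**Step 3: The Receiver's rule.** Since $Lk$ divides $n$, we can partition the periods into arithmetic progressions $t_1<\dots<t_L$ with step $k$. Treat each progression separately. For $i<L$, define

$$c_i=\max\{Y_{t_i,\,t_i+k-1}-\delta,\,-1\},\qquad e_i=(\theta_{t_i},p_{t_i},c_i).$$

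The promise $e_i$ is determined by the history before period $t_{i+1}$. Put $K_1=\mathcal G_\pi$ and $K_{i+1}=K_i[e_i]$. In period $t_i$, the Receiver uses $r_{K_i}$.

Let $g=g_{t_L}$. Call the progression *good* if $\|g(z_{t_i},\cdot)-Y_{t_i,\,t_i+k-1}\|_\infty\le\delta$ for all $i<L$. For these $i$ we have $t_i+k-1\le t_L\le t_i+Lk-1$. By the martingale property, Chebyshev's inequality and (8), the expected fraction of progressions that are not good is at most $L|A|/(J\delta^2)$.

On a good progression, $g$ keeps every $e_i$, so every $K_i$ is nonempty. By (7), the inequality $c_i\cdot r_{t_i}\le\psi_{K_i}(\theta_{t_i})$ then fails for at most $M$ indices $i<L$. Also $g(z_{t_i},\cdot)\le c_i+2\delta$. Therefore

$$\sum_{i=1}^Lg(z_{t_i},r_{t_i})\le\sum_{i=1}^L\psi_{K_i}(\theta_{t_i})+2\delta L+2(M+1).$$

On any other progression, this inequality holds with $2L$ added to the right side.

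The state $\theta_{t_i}$ is independent of $K_i$, so $\mathbb E\,\psi_{K_i}(\theta_{t_i})\le\gamma$. Moreover, $\mathbb E\,g^\omega(z_{t_i},r_{t_i})=\mathbb E\,g(z_{t_i},r_{t_i})$, because $z_{t_i}$ and $r_{t_i}$ are determined by $h_{t_L}$. Summing over progressions and using (5) gives

$$H_n^{\mathrm{ad}}\le\gamma+2\delta+\frac{2(M+1)}{L}+\frac{2L|A|}{J\delta^2}.$$

Let $J\to\infty$, then $L\to\infty$, and then $\delta\to0$. This gives $\rho^{\mathrm{ad}}\le\gamma$ and completes the proof of Theorem 2. □

## D. Proofs for the Applications

Throughout, $\hat\pi$ denotes the empirical distribution of the $d$ states in the hindsight game.

*Proof of Proposition 1.* Committed strategies are adaptive, so $\rho^{\mathrm{com}}\le\rho^{\mathrm{ad}}$ by Theorem 1.

For the upper bound, fix $\pi$. The function $w_\lambda$ is concave in $\lambda$. By the minimax theorem, some $\alpha\in\Delta(A)$ satisfies

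$$\sum_{\theta,a}\pi(\theta)\alpha(a)w_\lambda(\theta,a)-\pi\cdot\lambda\le\bar\rho\quad\text{for all }\lambda\ge0.$$

If $\lambda$ is the vector that Lemma 1 associates with $u$, then part (b) of that lemma and $u\ge0$ give $u(\theta,p,a)\le w_\lambda(\theta,a)$. Under the constant rule $\alpha$, every realized gain is thus at most $\bar\rho+\mathrm{TV}(\hat\pi,\pi)$. Since $\bar\rho\ge0$, (3) gives $\rho^{\mathrm{ad}}\le\bar\rho$.

For the lower bound, fix $\pi$ and $\lambda\ge0$. For $f:\mathcal P\to\Theta$, define

$$u_f^\lambda(\theta,p,a)=\mathbf 1[\theta=f(p)]\,w_\lambda(\theta,a).$$

At an obedient message with belief $\mu$, this payoff has mean at most $\mu\cdot\lambda$. Hence $V_{u_f^\lambda}(\pi)\le\pi\cdot\lambda$.

Let the Sender choose uniformly among $N$ actions, independently of the state. With probability at least $1-d^2/N$, the $d$ actions are distinct, and he can choose $f$ in hindsight with $f(p_t)=\theta_t$ for all $t$. Since $r_t$ is independent of $\theta_t$, letting $N\to\infty$ gives

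$$H_d^{\mathrm{com}}\ge\min_a\sum_\theta\pi(\theta)w_\lambda(\theta,a)-\pi\cdot\lambda.\tag{9}$$

Finally, if $a$ is optimal in every state, then $w_\lambda(\theta,a)\le\lambda(\theta)$ for all $\theta$, so $\bar\rho=0$. Otherwise take $\lambda\equiv1/2$. Then $w_\lambda(\theta,a)\ge1/2$, with strict inequality when $a$ is not optimal in state $\theta$. Every action has such a state, so $\bar\rho>0$. □

*Proof of Proposition 2.* (a) Let $r(x)$ be a pure best reply under $\mu_x$, and write $a_t=r(x_t)$ and $\mu_t=\mu_{x_t}$. By Lemma 1, for every $u$,

$$\frac1d\sum_{t,\theta}\mu_t(\theta)u(\theta,p_t,a_t)\le V_u(\pi)+\frac1\kappa\mathrm{TV}\Big(\frac1d\sum_t\mu_t,\ \pi\Big).$$

The last term has mean at most $C/\sqrt d$, by Jensen's inequality and (3). Let $\theta_0$ be the lowest state. The realized average payoff exceeds the left side by

$$\sum_{\theta,a}\frac1d\sum_t\xi_t^{\theta,a}\big[u(\theta,p_t,a)-u(\theta_0,p_t,a)\big],\qquad\xi_t^{\theta,a}=\mathbf 1[a_t=a]\big(\mathbf 1[\theta_t=\theta]-\mu_t(\theta)\big).$$

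Conditional on the messages, the variables $\xi_t^{\theta,a}$ are independent across $t$, centered, and bounded by one. The bracket is a nondecreasing function of $p_t$ with values in $[-1,1]$.

Reorder the periods so that $p_t$ is nondecreasing. Summation by parts bounds each inner sum by $3\max_j|\sum_{t\ge j}\xi_t^{\theta,a}|$, uniformly in $u$. By Doob's inequality, this has mean at most $6\sqrt d$. Hence $H_d^{\mathrm{com}}\le C/\sqrt d$.

(b) Write $\Theta=\{0,1\}$. If $f$ is nondecreasing, then $u_f^\lambda$ has increasing differences.

On $[0,1]^2$, take the $N$ actions in the proof of (9) on the line $p^1+p^2=1$. No two of them are comparable, so every labeling extends to a nondecreasing $f$. Thus (9) still holds.

On $[0,1]$, let the adaptive Sender maintain an open interval, initially $(0,1)$, and send its midpoint regardless of the current state. He then keeps the left half if $\theta_t=1$ and the right half if $\theta_t=0$. For any $p^*$ in the final interval, $f(p)=\mathbf 1[p\ge p^*]$ satisfies $f(p_t)=\theta_t$ for all $t$. Again $r_t$ is independent of $\theta_t$, so (9) holds for $H_d^{\mathrm{ad}}$.

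Proposition 1 supplies the matching upper bounds. □

*Proof of Proposition 3.* For $\mathcal U_a$, use the constant rule $a$. The Sender's realized payoff is at most what he would obtain by using the same actions and revealing each state. It is therefore at most $V_u(\hat\pi)$. Lemma 1(a) and (3) give $H_d^{\mathrm{ad}}\le C/\sqrt d$.

In the guessing game, take $\lambda=(0,1)$ and $\lambda'=(1,0)$. Then $w_\lambda(\theta,a)=1-\mathbf 1[a=\theta=0]$ and $w_{\lambda'}(\theta,a)=1-\mathbf 1[a=\theta=1]$. So $u_f^\lambda\in\mathcal U_0$ and $u_f^{\lambda'}\in\mathcal U_1$, and each has a benchmark of at most $1/2$.

Use the strategy from the proof of (9). When $f(p_t)=\theta_t$, the average of these two payoffs is $1-\frac12\mathbf 1[a_t=\theta_t]$. This has mean $3/4$ under every rule. The better of the two payoffs does at least as well as their average, so $H_d^{\mathrm{com}}\ge1/4$ for all $d$. Proposition 1 gives the reverse bound on the rent. □
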